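# PAC Top-k Identification Under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC identification of $k$ good arms out of $n$ when all pulls must be made in $T$ rounds. For $k=1$, Thananjeyan et al. showed that a deadline multiplies the cost of sequential sampling by at most $\widetilde O(\epsilon^{-2/T})$, and they remarked that their ideas extend to larger $k$. We prove that this comparison with sequential sampling does not extend. When $k>1$, an algorithm can often certify its answer from a random subset of the arms. We capture this with a complexity measure $S$, which can be $k$ times smaller than the usual sum of inverse squared gaps. For large $n$, we determine the optimal worst-case ratio between the cost of a $T$-round algorithm and $S$, up to polylogarithmic factors, as a function of $k$, $\epsilon$ and $T$. If $k\ge\epsilon^{-2T}$, the ratio is $k^{1/T}\epsilon^{-2}$, so its dependence on $\epsilon$ is the same as with one round. Matching sequential sampling takes $\log k\cdot\log(1/\epsilon)$ rounds, up to doubly logarithmic factors.

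## 1 Introduction

In $(\epsilon,\delta)$-PAC top-$k$ identification, a decision-maker samples from $n$ arms with unknown means $\mu_{[1]}\ge\dots\ge\mu_{[n]}$. With probability at least $1-\delta$, it must return $k$ arms whose means all exceed $\mu_{[k]}-\epsilon$ [2]. Its cost is the number of pulls. Under a deadline, it makes these pulls in $T$ batches of any size [1].

**Screening under a deadline:** A laboratory may need a shortlist of $k$ compounds from a large library. Assays can run in parallel, but each consumes material, and there is time for only a few batches. Often many compounds are nearly tied, so many shortlists are acceptable.

The usual measure of difficulty is
$$H(\nu)=\sum_{i=1}^n(\Delta_i\vee\epsilon)^{-2},$$
where $\Delta_i=\mu_i-\mu_{[k+1]}$ for the top $k$ arms and $\Delta_i=\mu_{[k]}-\mu_i$ for the others. For $k=1$, it describes the sequential cost up to logarithmic factors [3]. The Elastic Batch Racing (EBR) algorithm of Thananjeyan et al. [1] costs $\widetilde O(\epsilon^{-2/T}H)$. So a few rounds recover most of the gain of sequential over passive sampling, and $O(\log(1/\epsilon))$ rounds recover essentially all of it.

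The bound $\widetilde O(\epsilon^{-2/T}H)$ does carry over to top-$k$ racing. However, $H$ no longer describes the sequential cost, and the price of a deadline is much higher.

**Our contributions:** ***(i)*** In Section 2, we define the measure $S(\nu)\in[H/k,H]$ and an explicit function $\Pi_T(k,\epsilon)$. ***(ii)*** In Section 3, we give a $T$-round algorithm of cost $\widetilde O(\Pi_TS)$. With enough rounds, it costs $\widetilde O(S)$. ***(iii)*** In Section 4, we show that $S$ is minimax optimal for sequential algorithms. We then prove our main result, that no $T$-round algorithm can avoid the factor $\Pi_T$. Up to polylogarithmic factors, the price is as follows.

| Number of arms to return | Price of a $T$-round deadline |
|---|---|
| $k=1$ (upper bound of [1]) | $\epsilon^{-2/T}$ |
| $2\le k\le\epsilon^{-2/(T(T-1))}$ | $k\,\epsilon^{-2/T}$ |
| $k=1/\epsilon$ | $\epsilon^{-2/\sqrt T-O(1/T)}$ |
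| $k\ge\epsilon^{-2T}$ | $k^{1/T}\epsilon^{-2}$ |

### 1.1 Related work

Kalyanakrishnan et al. [2] give a sequential algorithm of cost $\widetilde O(H)$ and a worst-case lower bound. The gap-dependent lower bounds of Kaufmann et al. [3] cover exact top-$k$ identification and the PAC problem with $k=1$. Degenne and Koolen [4] characterize problems with several correct answers as $\delta\to0$, without a deadline.

With limited rounds, Agarwal et al. [5] and Jin et al. [6] study worst-case costs. Gap-dependent tradeoffs between rounds and cost appear in [6–10]. They concern problems with one correct answer, where logarithmically many rounds suffice to come within polylogarithmic factors of the sequential cost.

Several of our tools have precedents. Subsampling is a standard way to find good arms when they are plentiful [11, 12]. Races on samples of several sizes appear in [12] and in Hyperband [13], and our full races follow Jun et al. [14]. The lower bounds use the truncation device of [1] and the difficulty of approximate counting [15]. They also add up Fisher information over independent sources, as is done in distributed estimation [16].

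## 2 Problem setup

A problem $\nu$ consists of $n$ independent 1-sub-Gaussian arms with means in $[0,1]$. We call it Gaussian if its arms are normal with variance 1. Throughout, $2\le k<n$ and $\epsilon\le1/4$.

Let $\mathcal F_t$ be generated by the algorithm's internal randomness and the rewards of rounds $1,\dots,t$. In round $t$, arm $i$ is pulled $N_{i,t}$ times, where $N_{i,t}$ is $\mathcal F_{t-1}$-measurable. Write $\widetilde N_{i,t}=\sum_{u\le t}N_{i,u}$, and let $\widetilde N$ be the total cost. An algorithm is $(\epsilon,\delta)$-PAC if it meets the requirement of Section 1 on every problem. Tildes on $O$ and $\Omega$ hide powers of $\log(n/(\epsilon\delta))$.

**Challenges:** To certify an answer, it suffices to find $k$ arms above a level $\theta-\epsilon$ and to show that fewer than $k$ arms lie above $\theta$. The second task is a counting problem. If only $k-j$ arms lie above $\theta$, a random fraction of about $k/j^2$ of the arms settles it.

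An algorithm therefore has two uses for its rounds. It must enlarge its sample gradually, because $j$ is unknown. It must also examine each sample gradually, to avoid over-pulling poor arms. These uses conflict: the algorithm may learn that a sample is too small only after examining it to precision $\epsilon$, and then it must start on new arms.

**Summary of results:** We measure cost against $S$ and show that the best achievable ratio is $\Pi_T$. They are defined as follows.

**Definition 1 (Sampled complexity).** Let
$$j=\#\{i\le k:\mu_{[i]}\le\mu_{[k]}+\epsilon/4\},\qquad m=\#\{i:\mu_i\ge\mu_{[k]}-\epsilon/4\}.$$
Set
$$f(\nu)=\min\Big\{1,\ \max\Big\{\frac k{j^2},\frac km\Big\}\Big\}\in[1/k,1],\qquad S(\nu)=f(\nu)H(\nu).$$

The term $k/j^2$ is the fraction of arms needed for counting, and $k/m$ is the fraction needed to contain $k$ good arms.

**Definition 2 (Price of the deadline).** For $\rho>0$, set $x_0=1$. For $t\ge1$, let
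$$\Phi_t(x)=\prod_{u=0}^{t-1}\Big(1+\frac{\rho x_u}{x}\Big),$$
and let $x_t$ be the larger of 1 and the positive solution of $\Phi_t(x)=1+\epsilon^{-2}$. Then $\Pi_T=\Pi_T(k,\epsilon)$ is the least $\rho$ for which $x_T\ge k$.

Informally, $x_t/k$ is the largest fraction of the arms that an algorithm with ratio $\rho$ can finish examining by round $t$. The sequence $x_t$ is nondecreasing in $t$, and each term is continuous and nondecreasing in $\rho$. In particular, $x_T=k$ when $\rho=\Pi_T$.

**Proposition 1.** *Let $K=\ln k$ and $X=\ln\epsilon^{-2}$.*

*(a) $\Pi_T\le k\epsilon^{-2/T}$. This is tight within a factor of 2 if $T\ge2$ and $k\le\epsilon^{-2/(T(T-1))}$.*

*(b) $\Pi_T\le k^{1/T}\epsilon^{-2}$. This is tight within a factor of 2 if $k\ge\epsilon^{-2T}$.*

*(c) If $T\le KX/2$, then*
$$\sqrt{2KX/T}-2\le\ln\Pi_T\le\sqrt{2KX/T}+(K+2X)/T.$$

*(d) $\Pi_{T_0}\le1$ for $T_0=\lceil\log_2k\rceil\lceil\log_{3/2}(1+\epsilon^{-2})\rceil$.*

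By (d), only deadlines $T\le T_0$ are of interest. The powers of $T$ in our bounds are therefore polylogarithmic.

## 3 Algorithm and upper bounds

Staggered Sample Racing (SSR) runs up to $T$ races at once, on random samples of increasing size. Race $t$ is paced to finish in round $t$. Take $\rho=\Pi_T$ in Definition 2, and set
$$\Lambda=\ln\frac{4nT^2}\delta,\qquad\lambda=\lceil384\Lambda\rceil,\qquad\alpha_t=\min\Big\{1,\frac{16\Lambda x_t}k\Big\},\qquad a_t=\big\lceil\alpha_tk-\sqrt{3\alpha_tk\Lambda}\big\rceil.$$
For $0\le u\le t$, the precision and confidence radius of race $t$ after round $u$ are
$$M_{t,u}=\Phi_u(x_t)-1,\qquad r_{t,u}=\frac1{8\sqrt{1+M_{t,u}}},$$
where $\Phi_0=1$. If $x_t>1$, then $M_{t,t}=\epsilon^{-2}$ and $r_{t,t}<\epsilon/8$.

> **Algorithm 1: Staggered Sample Racing**
>
> For each $t\le T$ with $x_t>1$, start race $t$. Its active set $A$ is initially a sample $W_t$ containing each arm independently with probability $\alpha_t$. The race is *full* if $\alpha_t=1$ and *partial* otherwise. Races do not share rewards.
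>
> In round $u\le t$, race $t$ brings each active arm to $\lambda\lfloor M_{t,u}\rfloor$ pulls. If $M_{t,u}\ge1$, it then updates $A$ as below. Here $r=r_{t,u}$, and $\hat\mu_{(s)}$ is the $s$-th largest empirical mean in $A$.
>
> - **Partial race.** Remove the arms with $\hat\mu_i<\hat\mu_{(a_t)}-2r-\epsilon/2$. Abandon the race whenever $|A|<2k$, including at the start. If it survives round $t$, return any $k$ active arms.
> - **Full race.** Keep an accepted set $V$, initially empty, and let $k'=k-|V|$. Simultaneously move the arms with $\hat\mu_i>\hat\mu_{(k'+1)}+2r$ to $V$ and remove those with $\hat\mu_i<\hat\mu_{(k')}-2r$. Update $k'$. If $u=t$ or $k'\in\{0,|A|\}$, return $V$ and the $k'$ empirically best active arms.
>
> Stop as soon as any race returns.

Race $T$ is full, so SSR always meets the deadline.

**Theorem 2.** *On every problem $\nu$, with probability at least $1-\delta$, SSR returns a correct set and*
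$$\widetilde N\le10^5\,T^2\Lambda^2\,\Pi_T\,S(\nu).$$

**Remark 3.** Let $\mathcal A^*$ be SSR with $T_0$ rounds and error probability $\min\{\delta,\epsilon^2/k\}$. Its cost never exceeds $T_0\lambda n\epsilon^{-2}$, and $S\ge n/k$. Hence its expected cost is $\widetilde O(S(\nu))$ on every problem. We use $\mathcal A^*$ as the sequential benchmark.

**Comparison to prior work:** Suppose that $n\ge k^2\epsilon^{-2}$, that $k^2$ arms have mean $1/2$, and that the rest have mean 0. Then $S\le5n/k$, whereas the guarantee of [2] is at least $n$. The top-$k$ version of EBR spends at least $n\epsilon^{-2/T}$ pulls in its first round, so its ratio to $S$ is $\Omega(k\epsilon^{-2/T})$. For large $k$, SSR improves this by a factor of about $(k\epsilon^2)^{1-1/T}$.

**Proof sketch for Theorem 2:** Race $t$ succeeds if $x_t/k\ge f(\nu)$. Thus round $u$ is reached only if $x_{u-1}/k\le f(\nu)$. Race $t$ works on a fraction of about $x_t/k$ of the arms, and in round $u$ it raises their precision by a relative amount $\rho x_{u-1}/x_t$. This costs about $\rho Hx_{u-1}/k\le\rho S$. Appendix A gives the proof.

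## 4 Lower bounds

Our first result shows that $S$ is the best sequential guarantee that can be stated in terms of $f$ and $H$. Since $n\le H\le n\epsilon^{-2}$, it covers all values of both quantities up to constants.

**Theorem 4.** *Let $\delta\le1/8$, $n\ge128k^2\epsilon^{-2}$, $\varphi\in[1/k,1]$ and $h\in[16n,4n\epsilon^{-2}]$. For every sequential $(\epsilon,\delta)$-PAC algorithm, there is a Gaussian problem with $f(\nu)\le\varphi$ and $H(\nu)\le h$ on which $\widetilde N\ge2^{-25}\varphi h$ with probability at least $1/8$.*

Our main result matches Theorem 2. It allows randomization, adaptive batch sizes and arbitrary allocations within a batch.

**Theorem 5.** *There is a universal constant $c>0$ such that the following holds for $\delta\le1/8$ and $n\ge128Tk^2\epsilon^{-2}$. For every $T$-round $(\epsilon,\delta)$-PAC algorithm, there is a Gaussian problem on which, with probability at least $1/(8T)$,*
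$$\frac{\widetilde N}{S(\nu)}\ge\frac{c\,\Pi_T}{T^4\ln^2(kT/\epsilon)}.$$

Taking expectations and using Remark 3 gives a separation that does not refer to $S$.

**Corollary 6.** *Under the assumptions of Theorem 5, with $T\le T_0$, every $T$-round $(\epsilon,\delta)$-PAC algorithm $\mathcal A$ satisfies*
$$\sup_{\nu\text{ Gaussian}}\frac{\mathbb E_{\mathcal A,\nu}[\widetilde N]}{\mathbb E_{\mathcal A^*,\nu}[\widetilde N]}=\widetilde\Omega(\Pi_T).$$
*For fixed $\delta$, this ratio can be $(\log n)^{O(1)}$ only if*
$$T=\Omega\Big(\frac{\log k\,\log(1/\epsilon)}{(\log\log n)^2}\Big).$$

The second claim follows from Proposition 1(c). Conversely, $\mathcal A^*$ itself uses only $O(\log k\log(1/\epsilon))$ rounds.

**Comparison to prior work:** The ratio lower bounds of [1] treat two arms, and require either $T=2$ or batch sizes fixed in advance. The round lower bounds of [7–9] are at most logarithmic in the number of arms or the inverse gap. For $k=1/\epsilon$ and $n$ polynomial in $k$, Corollary 6 is nearly quadratic in that logarithm.

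### 4.1 Proof sketches for Theorems 4 and 5

We draw the arms independently. About $z$ of them are *high*, many more are *tied* just below these, and the rest are lower. At $z=k$, a correct algorithm must examine a constant fraction of the tied arms closely. Until it has examined a fraction $\varphi$ of them, it cannot distinguish $z=k$ from $z\approx k-\sqrt{k/\varphi}$. At the latter value, $S\lesssim\varphi H$. This gives Theorem 4. It also caps the next batch of any algorithm with ratio $\rho$ at about $\rho\varphi H$.

For Theorem 5, we spread the lower arms over all scales, so that $H\approx n$ and about $n/N$ arms still look tied after $N$ pulls each. Multiplying the pull count of a fraction $\varphi$ of the tied arms by $1+y$ then costs about $n\varphi y$. These multipliers must accumulate to $\epsilon^{-2}$. Together with the caps, this yields the recursion of Definition 2. Appendix B gives the proofs.

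## 5 Conclusion

A deadline is much more expensive for PAC top-$k$ identification than for a single best arm, because the rounds must be shared between enlarging a sample and refining it. Our bounds determine this price relative to $S$ up to polylogarithmic factors.

Three questions remain. Our lower bounds need $n\gtrsim Tk^2\epsilon^{-2}$, and we have not determined the price for fewer arms. We prove that $S$ is optimal over classes of problems, not on each problem; against a smaller sequential benchmark Theorem 5 still holds, but the price might be higher. Finally, our results use the criterion of [2], and stricter notions of a correct set may behave differently.

## References

1. B. Thananjeyan, K. Kandasamy, I. Stoica, M. I. Jordan, K. Goldberg, J. E. Gonzalez. PAC best arm identification under a deadline. arXiv:2106.03221, 2021.
2. S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.
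3. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
4. R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.
5. A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT, 2017.
6. T. Jin, J. Shi, X. Xiao, E. Chen. Efficient pure exploration in adaptive round model. NeurIPS, 2019.
7. C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction. FOCS, 2019.
8. N. Karpov, Q. Zhang. Batched coarse ranking in multi-armed bandits. NeurIPS, 2020.
9. A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.
10. T. Jin, Q. Zhang, D. Zhou. Breaking the $\log(1/\Delta_2)$ barrier: better batched best arm identification with adaptive grids. ICLR, 2025.
11. W. Ren, J. Liu, N. B. Shroff. Exploring $k$ out of top $\rho$ fraction of arms in stochastic bandits. AISTATS, 2019.
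12. J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
13. L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
14. K.-S. Jun, K. Jamieson, R. Nowak, X. Zhu. Top arm identification in multi-armed bandits with batch arm pulls. AISTATS, 2016.
15. R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. Information Processing Letters, 1995.
16. L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

## A Proof of Theorem 2

Fix a set $I^*$ of $k$ arms with the largest means. For $1\le u\le t$, define the deterministic set
$$G_{t,u}=\Big\{i:\Delta_i\vee\epsilon\le\frac2{\sqrt{1+M_{t,u-1}}}\Big\}.$$
By the definition of $H$, we have $|G_{t,u}|\le4H/(1+M_{t,u-1})$.

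### A.1 The good event

Generate the reward streams of all races in advance. Let $\mathcal E$ be the event that (E1) holds for every race and (E2)–(E4) hold for every partial race.

- **(E1)** Whenever $M_{t,u}\ge1$, the average of the first $\lambda\lfloor M_{t,u}\rfloor$ rewards of each arm is within $r_{t,u}$ of its mean.
- **(E2)** $|W_t\cap I^*|\ge a_t$.
- **(E3)** $|W_t\cap G_{t,u}|\le2\alpha_t|G_{t,u}|$ whenever $|G_{t,u}|\ge k$.
- **(E4)** If $x_t/k\ge f(\nu)$, then $W_t$ has fewer than $a_t$ arms with mean above $\mu_{[k]}+\epsilon/4$, and at least $2k$ arms with mean at least $\mu_{[k]}-\epsilon/4$.

**Lemma 7.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* For $M\ge1$ we have $\lfloor M\rfloor\ge(1+M)/3$. So each condition in (E1) fails with probability at most $2e^{-\lambda/384}\le2e^{-\Lambda}$.

In a partial race, $\alpha_tk\ge16\Lambda$. Hence $w=\sqrt{3\alpha_tk\Lambda}<\alpha_tk/2$ and $1\le a_t\le k$. By Chernoff's bounds, (E2) and each condition in (E3) fail with probability at most $e^{-\Lambda}$.

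Under the hypothesis of (E4), $f(\nu)<1$, and so $\alpha_t\ge16\Lambda\max\{k/j^2,k/m\}$. This gives $\alpha_tj>2w$. The first count in (E4) is $\mathrm{Bin}(k-j,\alpha_t)$. By Bernstein's inequality, it is at most $\alpha_t(k-j)+w<a_t$ except with probability $e^{-\Lambda}$. The second count is binomial with mean at least $16\Lambda k$, so it is at least $2k$ except with probability $e^{-\Lambda}$.

The failure probabilities sum to at most $(2n+4)T^2e^{-\Lambda}\le\delta$. ∎

### A.2 Correctness of the races

**Lemma 8.** *On $\mathcal E$, the following hold for every race $t$.*

1. *Any set it returns is correct.*
2. *If $x_t/k\ge f(\nu)$, then SSR stops by round $t$.*
3. *If it runs in round $u$, it has at most $16\alpha_tH/(1+M_{t,u-1})$ active arms in that round.*

*Proof.* By (E1), at each update every empirical order statistic of $A$ is within $r$ of the true one. Note also that $G_{t,u}=[n]$ if $M_{t,u-1}<1$, and that $\epsilon\le\sqrt{2/(1+M_{t,u-1})}$ always.

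*Full race.* We claim that $V\subseteq I^*\subseteq V\cup A$ throughout. If this holds before an update, the $k'$-th and $(k'+1)$-th largest means in $A$ are
$$\min_{i\in A\cap I^*}\mu_i\ge\mu_{[k]}\qquad\text{and}\qquad\max_{i\in A\setminus I^*}\mu_i\le\mu_{[k+1]}.$$
An accepted arm has mean strictly above the second, so it is in $I^*$. A removed arm has mean strictly below the first, so it is not. This proves the claim.

An arm that stays active has $\Delta_i\le4r$. So $A\subseteq G_{t,u}$ in round $u$, which gives part 3. The race always returns by round $t$, which gives part 2. If $k'\in\{0,|A|\}$, it returns $I^*$. Otherwise each active arm it returns has mean at least $\mu_{[k]}-2r_{t,t}>\mu_{[k]}-\epsilon$.

*Partial race.* Let $\theta$ be the $a_t$-th largest mean in $W_t$. By (E2), $\theta\ge\mu_{[k]}$. By induction over the updates, $|\hat\mu_{(a_t)}-\theta|\le r$ and no arm with mean at least $\theta-\epsilon/2$ is removed. An arm that survives an update has
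$$\mu_i\ge\theta-4r-\epsilon/2\ge\mu_{[k]}-4r-\epsilon/2.\tag{1}$$
Since $4r_{t,t}<\epsilon/2$, part 1 follows.

If $x_t/k\ge f(\nu)$, then (E4) gives $\theta\le\mu_{[k]}+\epsilon/4$ and supplies $2k$ arms that are never removed. This proves part 2.

If the race runs in round $u$, then $|A|\ge2k$, so at least half of $A$ lies outside $I^*$. By (1), those arms lie in $W_t\cap G_{t,u}$. Thus $|G_{t,u}|\ge k$, and (E3) gives $|A|\le4\alpha_t|G_{t,u}|$. This proves part 3. ∎

### A.3 Cost

Work on $\mathcal E$, and suppose that round $u$ is played. Either $x_{u-1}=1$, or race $u-1$ was started and did not return. In both cases $x_{u-1}/k\le f(\nu)$, using Lemma 8 in the second.

Charge each arm that is active in race $t$ during round $u$ the amount
$$\lambda(M_{t,u}-M_{t,u-1})=\lambda(1+M_{t,u-1})\,\rho x_{u-1}/x_t.$$
An arm's charges telescope and cover all its pulls in that race. By Lemma 8, race $t$ is charged at most
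$$16\lambda\alpha_tH\rho\,x_{u-1}/x_t\le256\lambda\Lambda\rho H\,x_{u-1}/k\le256\lambda\Lambda\rho S$$
in round $u$. There are at most $T^2$ pairs $(t,u)$, and $256\lambda\le10^5\Lambda$. ∎

## B Proof of Theorems 4 and 5

### B.1 A family of priors

Let $q=4\epsilon^2$. Both theorems assume $qn\ge512k^2$. Fix a random variable $D\in[\epsilon,1/2]$, to be chosen later. For $z\in[0,16k]$, draw each Gaussian arm independently as follows:

- *high*, with mean $1/2+2\epsilon$, with probability $z/n$;
- *tied*, with mean $1/2$, with probability $q-z/n$;
- *low*, with mean distributed as $1/2-D$, with probability $1-q$.

Note that $q-z/n\ge q/2\ge z/n$.

A *truncation* of a PAC algorithm follows that algorithm, but may abort and return the empty set, and makes a bounded number of pulls. Fix a truncation. Let $P_z$ be the law of its run under the prior. Let $P^\circ_{z,i}$ and $P^+_{z,i}$ be this law conditioned on arm $i$ being tied or high, respectively.

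Let $Z_{i,t}$ be the sum of arm $i$'s rewards through round $t$, minus $\widetilde N_{i,t}/2$. Define
$$\ell_{i,t}(d)=\exp\big(dZ_{i,t}-d^2\widetilde N_{i,t}/2\big),$$
$$L_{i,t}=\frac zn\,\ell_{i,t}(2\epsilon)+\Big(q-\frac zn\Big)+(1-q)\,\mathbb E_D\,\ell_{i,t}(-D).$$
On $\mathcal F_t$, the density of $P_z$ with respect to the run with all arms tied is $\prod_iL_{i,t}$. In particular, $dP_z/dP^\circ_{z,i}=L_{i,t}$ on $\mathcal F_t$.

The *reach* after round $t$ measures the fraction of tied arms that have been examined closely:
$$R_t=\sup_{z\in[0,16k]}\frac1n\sum_{i=1}^nE^\circ_{z,i}[\psi_{i,t}],\qquad\psi_{i,t}=\min\{1,\epsilon^2\widetilde N_{i,t}\}.$$
Write $R$ for the reach at the end of the run.

### B.2 Change of measure

Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Since $dQ\le2\,dP+2(\sqrt{dQ}-\sqrt{dP})^2$, every statistic $\psi\in[0,1]$ satisfies
$$E_Q\psi\le2E_P\psi+2\,\mathrm{Hel}^2(P,Q).\tag{2}$$

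**Lemma 9.** *Let $P$ and $Q$ be the laws on $\mathcal F_t$ obtained by fixing arm $i$'s mean at two values that differ by $d$, with the other arms drawn from the prior. Then*
$$\mathrm{Hel}^2(P,Q)\le4E_P\min\{1,d^2\widetilde N_{i,t}\}.$$
*In particular, $\mathrm{Hel}^2(P^\circ_{z,i},P^+_{z,i})\le16E^\circ_{z,i}\psi_{i,t}$.*

*Proof.* Order the pulls within each round. Let $\ell=dQ/dP$. Let $\ell'$ be the likelihood ratio of the first $N'=\min\{\widetilde N_{i,t},\lfloor d^{-2}\rfloor\}$ rewards of arm $i$. Optional stopping gives $E_P\ell'=1$ and $-E_P\ln\ell'=d^2E_PN'/2$. Hence
$$E_P(\sqrt{\ell'}-1)^2=2-2E_P\sqrt{\ell'}\le d^2E_PN'/2.$$
Outside $F=\{\widetilde N_{i,t}>d^{-2}\}$, we have $\ell=\ell'$. Using $2\sqrt{\ell'}\le3+(\sqrt{\ell'}-1)^2$,
$$\mathrm{Hel}^2(P,Q)=2-2E_P\sqrt\ell\le2-2E_P\sqrt{\ell'}+2E_P[\sqrt{\ell'}\,\mathbf 1_F]\le d^2E_PN'+3P(F).$$
Both $d^2N'$ and $\mathbf 1_F$ are at most $\min\{1,d^2\widetilde N_{i,t}\}$. ∎

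**Lemma 10.** *On $\mathcal F_t$, we have $\mathrm{TV}(P_z,P_k)\le\sqrt{32R_t}\,|\sqrt z-\sqrt k|$.*

*Proof.* Write $\ell_i=\ell_{i,t}(2\epsilon)$. For $z>0$, the derivative of the log density in $z$ is $\sum_i\sigma_i$, where $\sigma_i=(\ell_i-1)/(nL_{i,t})$.

For $i\ne i'$, the measure $n^2\sigma_i\sigma_{i'}\,dP_z$ equals $dP^{++}-dP^{+\circ}-dP^{\circ+}+dP^{\circ\circ}$, where the superscripts fix the types of the two arms. Its total mass is zero, so the $\sigma_i$ are orthogonal.

Since $L_{i,t}\ge(z/n)(\ell_i+1)$, Lemma 9 gives
$$E_z\sigma_i^2\le\frac1{nz}E^\circ_{z,i}\frac{(\ell_i-1)^2}{\ell_i+1}\le\frac2{nz}E^\circ_{z,i}(\sqrt{\ell_i}-1)^2\le\frac{32}{nz}E^\circ_{z,i}\psi_{i,t}.$$
Thus $E_z|\sum_i\sigma_i|\le\sqrt{32R_t/z}$. The total variation distance is at most half the integral of this bound between $z$ and $k$. ∎

### B.3 Consequences of a small reach

**Lemma 11.** *If $\delta\le1/8$ and $R\le2^{-13}$, then $P_k(\mathrm{abort})\ge1/3$.*

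*Proof.* Take $z=(\sqrt k+3)^2\le16k$. Since $z-k\ge3\sqrt z$, Chebyshev's inequality shows that there are at least $k$ high arms except with probability $1/9$. In that case, a correct output contains only high arms.

Let $V$ be the output. Since $|V|\le k$, we have $\sum_iP^\circ_{z,i}(i\in V)\le2k/q$. By (2) and Lemma 9, the expected number of high arms in $V$ is
$$\frac zn\sum_iP^+_{z,i}(i\in V)\le\frac{16k}n\Big(\frac{4k}q+32nR\Big)\le\frac{3k}{16}.$$
So $V$ consists of $k$ high arms with probability at most $3/16$. The PAC property now gives $P_z(\text{no abort})\le1/8+1/9+3/16$. By Lemma 10, passing to $P_k$ adds at most $3/16$. The total is below $2/3$. ∎

The next lemma transfers an event from $P_k$ to a single problem with small $S$. Set
$$\bar H=n\big(4+(1-q)\,\mathbb ED^{-2}\big).$$

**Lemma 12.** *Let $\xi\in(0,1]$ and $\varphi\in[1/k,1]$ satisfy $qn\ge512k^2/\xi$ and $R_t\le2^{-19}\xi^3\varphi$. If $F\in\mathcal F_t$ has $P_k(F)\ge\xi/3$, then some Gaussian problem $\nu$ has*
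$$f(\nu)\le\varphi,\qquad H(\nu)\le2\bar H,\qquad\mathbb P_\nu(F)\ge\xi/8.$$

*Proof.* Let $\gamma=8\sqrt{k/(\xi\varphi)}$ and $z=\max\{0,k-\gamma\}$. Then $\sqrt k-\sqrt z\le\gamma/\sqrt k$, so Lemma 10 gives $P_z(F)\ge\xi/3-\xi/16\ge\xi/4$.

Consider three properties of the problem drawn under $P_z$. We bound each failure probability by Chebyshev's inequality.

- If $z>0$, there are at most $k-\gamma/2$ high arms. This fails with probability at most $4k/\gamma^2\le\xi/16$. If $z=0$, there are no high arms.
- At least $qn/2$ arms are high or tied. This fails with probability at most $4/(qn)$.
- $\sum_i(|\mu_i-1/2|\vee\epsilon)^{-2}\le2\bar H$. The sum has mean at most $\bar H$ and variance at most $\epsilon^{-2}\bar H$, so this fails with probability at most $1/(qn)$.

The failure probabilities total at most $\xi/8$. Hence some $\nu$ with all three properties has $\mathbb P_\nu(F)\ge\xi/8$.

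For this problem, $\mu_{[k]}=\mu_{[k+1]}=1/2$, so the sum in the third property is $H(\nu)$. Also $m\ge k^2$, and either $j\ge\gamma/2$ or $j=k$. Thus $f(\nu)\le\varphi$. ∎

### B.4 Proof of Theorem 4

Let $D$ be the constant $d=\sqrt{4n/h}\in[\epsilon,1/2]$. Then $2\bar H\le h$. Abort when the algorithm is about to exceed $B=2^{-25}\varphi h$ pulls.

Let $E^-_{z,i}$ denote expectation given that arm $i$ is low, and drop the time index for quantities at the end of the run. By (2) and Lemma 9,
$$E^\circ_{z,i}\psi_i\le(2\epsilon^2+8d^2)E^-_{z,i}\widetilde N_i\le\frac{10d^2}{1-q}E_z\widetilde N_i.$$
Since $q\le1/4$, summing over $i$ gives $R\le14d^2B/n\le2^{-19}\varphi$. Apply Lemma 11, and then Lemma 12 to the abort event with $\xi=1$. ∎

### B.5 Proof of Theorem 5

Let $D=\sqrt U/2$, with $U$ uniform on $[q,1]$. Then
$$\bar H=4n(1+\ln(1/q))\le8n\ln(1/\epsilon).$$
Take $\rho=\Pi_T$ in Definition 2, and set
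$$\eta=2^{-19}T^{-3},\qquad\Lambda'=\ln\frac{4k}{\eta\epsilon^2},\qquad B_u=\frac\eta{24\Lambda'T}\cdot\frac{\rho\,x_{u-1}\,n}k.$$
Abort before round $u$ if the algorithm requests more than $B_u$ pulls in that round. The following lemma is where the deadline enters.

**Lemma 13.** *This truncation has $R_t\le\eta x_t/k$ for $0\le t\le T$.*

*Proof.* We have $R_0=0$. Fix $z$ and $t\ge1$.

**Part 1: A lower bound on the likelihood.** For $0<d\le1/2$, the prior mass of $[1/2-d,1/2]$ is at least $q/2+(4d^2-q)_+\ge2d^2$. Choose
$$d=\tfrac12\big(1+\widetilde N_{i,u}+Z_{i,u}^2\big)^{-1/2}.$$
Then $\ell_{i,u}\ge e^{-5/8}>1/2$ on $[-d,0]$. Therefore, for every $u$,
$$L_{i,u}\ge\frac1{4(1+\widetilde N_{i,u}+Z_{i,u}^2)}.\tag{3}$$

**Part 2: Growth in one round.** Let $\mathcal G_i$ be the event that, for every integer $1\le s\le\epsilon^{-2}$, the sum of the first $s$ rewards in arm $i$'s stream is within $\sqrt{2\Lambda's}$ of $s/2$. Then
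$$P^\circ_{z,i}(\mathcal G_i^c)\le2\epsilon^{-2}e^{-\Lambda'}=\eta/(2k).$$
Define the relative growth
$$y_{i,u}=\frac{N_{i,u}}{1+\widetilde N_{i,u-1}}\,\mathbf 1\{\widetilde N_{i,u-1}\le\epsilon^{-2}\}\,\mathbf 1_{\mathcal G_i}.$$
By (3), $y_{i,u}\le12\Lambda'L_{i,u-1}N_{i,u}$. Since $N_{i,u}$ is $\mathcal F_{u-1}$-measurable,
$$\sum_iE^\circ_{z,i}\,y_{i,u}\le12\Lambda'\sum_iE_zN_{i,u}\le12\Lambda'B_u.$$
Let $Y_i=\max_{u\le T}y_{i,u}/(\rho x_{u-1})$. Bounding the maximum by the sum gives
$$\frac1n\sum_iE^\circ_{z,i}Y_i\le\frac\eta{2k}.\tag{4}$$

**Part 3: Growth over all rounds.** On $\mathcal G_i$, the factors $1+y_{i,u}$ telescope until the pull count first exceeds $\epsilon^{-2}$. Hence
$$\min\{\widetilde N_{i,t},\epsilon^{-2}\}\le\prod_{u=1}^t(1+y_{i,u})-1\le\Gamma(Y_i),\qquad\text{where }\Gamma(y)=\prod_{u=0}^{t-1}(1+\rho x_uy)-1.$$
The function $\Gamma$ is convex on $[0,\infty)$ and $\Gamma(0)=0$. Definition 2 gives $\Gamma(1/x_t)\le\epsilon^{-2}$. So on $\mathcal G_i$ we have $\psi_{i,t}\le x_tY_i$ whenever $Y_i\le1/x_t$. The same inequality is trivial when $Y_i>1/x_t$. By (4),
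$$\frac1n\sum_iE^\circ_{z,i}\psi_{i,t}\le\frac{\eta x_t}{2k}+\frac\eta{2k}\le\frac{\eta x_t}k.\qquad∎$$

We can now prove the theorem. Since $x_T=k$, Lemma 13 gives $R\le\eta$. By Lemma 11, there is a round $t$ such that the event $F$ of aborting just before round $t$ has $P_k(F)\ge1/(3T)$.

This event is in $\mathcal F_{t-1}$. By Lemma 13, we may apply Lemma 12 at time $t-1$ with $\xi=1/T$ and $\varphi=x_{t-1}/k$. We obtain a Gaussian problem with
$$S(\nu)\le16n\ln(1/\epsilon)\,x_{t-1}/k\qquad\text{and}\qquad\mathbb P_\nu(F)\ge1/(8T).$$
On $F$, the original algorithm makes more than $B_t$ pulls. Therefore
$$\frac{\widetilde N}{S(\nu)}\ge\frac{\eta\,\Pi_T}{384\,\Lambda'T\ln(1/\epsilon)}\ge\frac{c\,\Pi_T}{T^4\ln^2(kT/\epsilon)}.\qquad∎$$

## C Proof of Proposition 1

Let $g=k^{1/T}$. Suppose that
$$\prod_{i\ge1}(1+\rho g^{-i})<1+\epsilon^{-2}.\tag{5}$$
Then induction gives $\Phi_t(g^t)<1+\epsilon^{-2}$ and $x_t<g^t$ for all $t\ge1$. So (5) implies $\Pi_T>\rho$.

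**(a)** For $\rho=k\epsilon^{-2/T}$, we have $\Phi_T(k)\ge(1+\epsilon^{-2/T})^T\ge1+\epsilon^{-2}$.

Under the stated condition, take $\rho=k(\epsilon^{-2/T}-1)$ instead. Then $1+\rho\le\epsilon^{-2/(T-1)}$, so $x_t=1$ for $t<T$. Thus $\Phi_T(k)=\epsilon^{-2}$ and $\Pi_T>\rho$. The condition also gives $\epsilon^{-2/T}\ge2$, so $\rho\ge k\epsilon^{-2/T}/2$.

**(b)** The last factor of $\Phi_t$ alone gives $x_t\ge\rho\epsilon^2x_{t-1}$, which proves the upper bound. If $g\ge\epsilon^{-2}\ge16$ and $\rho=g\epsilon^{-2}/2$, the product in (5) is at most $(1+\epsilon^{-2}/2)e^{8/15}<1+\epsilon^{-2}$.

**(c)** Write $w=\ln\rho$. For the lower bound, take $w=\sqrt{2KX/T}-2\ge0$. Since $\ln(1+e^y)\le y_++e^{-|y|}$, the logarithm of the product in (5) is at most
$$\frac TK\int_{-\infty}^w\ln(1+e^y)\,dy\le\frac TK\Big(\frac{w^2}2+2\Big)\le X.$$

For the upper bound, take $w=\sqrt{2KX/T}+(K+2X)/T$ and $v=(K+w)/(T+1)\le w$. Then $Tw^2\ge w(K+2X)+2KX$, which rearranges to $w^2\ge v(w+2X)$. The trapezoid bound for convex functions now gives
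$$\sum_{i\ge1}(w-iv)_+\ge\frac{w^2}{2v}-\frac w2\ge X.$$

We show by induction that $\ln x_t\ge v(t+1)-w$. This is trivial if the right side is at most zero, which includes $t=0$. Otherwise, every $i$ with $iv<w$ has $i\le t$, and
$$\Phi_t\big(e^{v(t+1)-w}\big)\ge\prod_{i\ge1:\,iv<w}(1+e^{w-iv})\ge1+e^X.$$
This completes the induction. At $t=T$, it gives $x_T\ge k$.

**(d)** Let $\rho=1$ and $b=\lceil\log_{3/2}(1+\epsilon^{-2})\rceil$. Then $\Phi_{t+b}(2x_t)\ge(3/2)^b\ge1+\epsilon^{-2}$, so $x_{t+b}\ge2x_t$. Hence $x_{T_0}\ge k$. ∎
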